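# Constant-Factor Optimality of Whittle's Index for Dynamic Multichannel Access with Non-Identical Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses $K$ of $N$ independent two-state Markov channels in each slot. Liu and Zhao proved that this restless bandit is indexable and found Whittle's index in closed form, but their guarantees for the index policy require stochastically identical channels. We remove this requirement. For any $N$, $K$, rates and transition probabilities, the unmodified index policy earns at least $1/5$ of the Lagrangian upper bound. It earns at least $1/4$ when no channel is negatively correlated. Both bounds hold for every discount factor when the channels start in steady state, and for the average reward from any initial belief. For identical negatively correlated channels, where the known factor is $\max\{1/2,K/N\}$, we prove the factor $1-2/\sqrt K$, uniformly in $N$ and the transition probabilities.

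**Index Terms:** Restless multi-armed bandit, Whittle's index, approximation factor, Gilbert–Elliott channel, opportunistic access.

## I. Introduction

### A. Restless Bandits and Whittle's Index

In a restless multi-armed bandit, a player activates $K$ of $N$ arms at a time, and every arm evolves whether or not it is chosen. The general problem is PSPACE-hard [3]. Whittle [2] relaxed the activation constraint so that it holds only on average. The relaxation gives an upper bound on the optimal reward and, for indexable arms, a priority index. Indexability alone does not ensure that the index policy performs well [4], [5].

### B. Dynamic Multichannel Access

In multichannel access, each arm is a channel that switches between a good and a bad state and is observed only when sensed. Liu and Zhao [1] established indexability and computed the index under the discounted and the average reward criteria. For identical channels they also bounded the approximation factor of the index policy. For non-identical channels, where the index policy differs from the myopic policy, their evidence was numerical.

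### C. Main Results

Theorem 1 gives a guarantee for non-identical channels under both criteria. The factor is $1/5$ in general and $1/4$ without negative correlation. It does not depend on the system size, the discount factor, the mixing times or the tie-breaking rule. We do not claim that these constants are tight.

The main difficulty is preemption. The index of a channel anticipates that a good state, once found, will be exploited. The policy may instead leave the channel for one with a larger index, and then leave that one too. We show that at most $K$ such channels have a claim on any given index level. Their total loss can therefore be charged to the channels that displace them.

Theorem 2 concerns identical negatively correlated channels. It shows that the approximation factor tends to one as $K$ grows, however small $K/N$ is and however slowly the channels mix.

### D. Related Work

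For identical channels, the index policy coincides with the myopic policy studied in [6]. Under positive correlation, this policy is optimal for $K=1$ [7] and for general $K$ [8]. Under negative correlation, optimality can fail [7], and sufficient conditions appear in [9]. Indexability has been revisited through conservation laws [10] and extended, under parameter restrictions, to sensing errors [11].

The closest work is by Guha, Munagala and Shi [12]. For positively correlated channels and the average reward, they obtain the factor $1/2$ for a new policy and for a modified Whittle policy. The modification gives extra priority to channels just seen good whose expected reward is above a threshold, and so avoids the preemption described above. Their constant is larger than ours, but their result does not cover Whittle's policy itself, negative correlation or discounting.

We borrow three ideas from [12]: a balanced Lagrange multiplier, amortization by potentials, and counting a success at the next activation. Our labels are inspired by the prevailing charges in Weber's proof of the Gittins index theorem [13].

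### E. Organization

Sec. II states the model, and Sec. III collects properties of the index. Sec. IV treats non-identical channels, Sec. V treats identical channels, and Sec. VI concludes. The longer calculations are in the appendices.

## II. Problem Statement and Restless Bandit Formulation

Channel $i$ has rate $B_i>0$ and transition probabilities $p^{(i)}_{01},p^{(i)}_{11}\in(0,1)$. The channels are independent. In each slot the user senses $K$ of them, where $1\le K<N$, and earns $B_i$ from each sensed channel in state 1. We omit $i$ when discussing a single channel.

The belief $\omega$ is the conditional probability of state 1. It moves to $p_{11}$ or $p_{01}$ after a good or a bad observation. Without an observation it moves to $\mathcal T\omega=\omega p_{11}+(1-\omega)p_{01}$. Let $\pi$ be the fixed point of $\mathcal T$.

Let $R(t)$ be the reward in slot $t$. A parameter $\beta\in(0,1]$ selects the criterion.

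- For $\beta<1$, the performance is $(1-\beta)\,\mathbb E\sum_{t\ge1}\beta^{t-1}R(t)$, and the initial beliefs are $\pi_1,\dots,\pi_N$.
- For $\beta=1$, the performance is $\liminf_{T}\frac1T\,\mathbb E\sum_{t\le T}R(t)$, and the initial beliefs are arbitrary.

Whittle's index policy activates $K$ channels with the largest indices for the given $\beta$. We write $J_w$ for its performance and $J$ for the optimal performance.

## III. Whittle's Index and the Performance Upper Bound

### A. Known Results

Charge a price $m$ for each activation of a channel. Up to an additive constant, this is Whittle's subsidy for passivity. For $\beta<1$ the value function satisfies
$$V_m(\omega)=\max\{\beta V_m(\mathcal T\omega),\ s_m\omega-m+\beta V_m(p_{01})\},$$
where $s_m=B+\beta\big(V_m(p_{11})-V_m(p_{01})\big)$. Put $h(m)=(1-\beta)V_m(\pi)$.

We use the following facts from [1, Lemmas 2 and 8, Theorems 1, 2 and 4, Corollary 1].

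**(F1)** The index $W(\omega)$ is nondecreasing. Activation is optimal if $W(\omega)\ge m$, and passivity is optimal if $W(\omega)\le m$. Unless $\omega$ lies strictly between $p_{01}$ and $p_{11}$, we have $W(\omega)=\omega B$.

**(F2)** The functions $W$ and $h$ for $\beta=1$ are the pointwise limits of those for $\beta<1$.

**(F3)** If $p_{11}>p_{01}$, then
$$W(\omega)=\frac{B\omega}{1-\beta p_{11}+\beta\omega},\qquad \pi\le\omega\le p_{11}.\tag{1}$$
If $p_{11}<p_{01}$, then $W$ is continuous and strictly increasing on $[0,\pi]$, and
$$W(\omega)=\frac{B(\beta p_{01}+(1-\beta)\omega)}{1+\beta(p_{01}-\omega)},\qquad \mathcal Tp_{11}\le\omega\le p_{01}.\tag{2}$$
In this case, for $\beta=1$, $W$ is constant on $[\pi,\mathcal Tp_{11}]$.

The Lagrangian upper bound [1], [2] is
$$J\le\bar J=\inf_m\{Km+H(m)\},\qquad H(m)=\sum_i h_i(m).\tag{3}$$

Write $w=W(\pi)$. The function $h$ is continuous and nonincreasing, and it vanishes for $m\ge w$. Activating in every slot shows that $h(m)\ge\pi B-m$.

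### B. Identities for a Positively Correlated Channel

Let $\rho=p_{11}-p_{01}>0$. The beliefs $a$ slots after a bad and a good observation are, respectively,
$$x_a=\pi(1-\rho^a),\qquad y_a=\pi+(1-\pi)\rho^a.$$
Put $W_a=W(x_a)$, so that $W_0=0$. For $a\ge1$ define
$$n_a=\sum_{j=0}^{a-1}\beta^{-j},\qquad b_a=\sum_{j=1}^a\beta^j,\qquad \psi_a=\frac{b_a}{\sum_{j=1}^a\rho^{-j}-b_a}.$$

Let $g(m)=(1-\beta)V_m(p_{01})$. For $\beta=1$, take $g=h$ and define $s_m$ by (4) below. The function $g$ is nonnegative and nonincreasing, with $g(w)=0$. Since a channel is activated at most once per slot, $m+g(m)$ is nondecreasing.

**Lemma 1.** For $0<m\le w$ and $a\ge1$,
$$(1-\beta p_{11})s_m=B-\beta(m+g(m)),\tag{4}$$
$$h(m)=g(m)+(1-\beta)(s_m\pi-m-g(m)),\tag{5}$$
$$m\ge s_mx_a-n_ag(m),\quad\text{with equality if }W_{a-1}\le m\le W_a.\tag{6}$$
Moreover, $W_a<w$, $W_a\to w$, and $n_ag(W_a)=W_a\psi_a$.

*Proof.* Let $\beta<1$. Wherever activation is optimal,
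$$V_m(\omega)-V_m(p_{01})=s_m\omega-m-g(m).$$
Taking $\omega=p_{11}$ and $\omega=\pi$ gives (4) and (5).

Resting from $x_1=p_{01}$ and activating at $x_a$ gives
$$V_m(p_{01})\ge\beta^{a-1}\big(s_mx_a-m+\beta V_m(p_{01})\big).$$
This is (6), and the equality case follows from (F1).

At $m=W_a$, equality holds for both $a$ and $a+1$. Hence $g(m)=s_mp_{01}(\beta\rho)^a$ and $m=s_mz_a$, where $z_a=x_a-p_{01}\rho^ab_a$. Since $x_a=p_{01}\rho^a\sum_{j=1}^a\rho^{-j}$, we obtain $n_ag(m)=m\psi_a$. By (4),
$$W_a=\frac{Bz_a}{1-\beta p_{11}+\beta z_a+\beta p_{01}(\beta\rho)^a}.$$
These relations extend to $\beta=1$ by (F2) and continuity in $m$. Finally, $z_a<\pi$ and $z_a\to\pi$, so (1) gives $W_a<w$ and $W_a\to w$. ∎

## IV. Whittle's Index Policy for Non-Identical Channels

Until the last step of the proof of Theorem 1, the initial beliefs are stationary.

Fix $\lambda>0$, which is used only in the analysis. Let $W_i(t)$ be the index of channel $i$ in slot $t$, and let $\mu(t)$ be the largest index among the passive channels. Call slot $t$ *quiet* if $\mu(t)\le\lambda$, and *busy* otherwise. Every active channel has index at least $\mu(t)$.

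### A. The Structure of Preemption

Call a channel *eligible* if $p_{11}>p_{01}$ and $w>\lambda$.

A *run* of an eligible channel begins in a slot in which it is active and has either never been observed or was last observed bad. The run ends with the first slot, possibly the same one, in which the channel is observed bad. A run may contain passive slots. After the first slot of a run, the belief is some $y_k$. By (1), the index then exceeds $w$ and decreases while the channel is passive.

Each run receives a *label*. The label is $\lambda$ if the run is the channel's first or begins in a quiet slot. Otherwise it is the channel's index in the slot in which the run begins. Thus labels lie in $[\lambda,w)$. Let $c_i(t)$ be the label of the run of channel $i$ that contains $t$, and put $c_i(t)=\infty$ if there is no such run.

**Lemma 2.** For every $t$ and $\nu$, the set $A=\{i:c_i(t)<\nu<W_i(t)\}$ has at most $K$ elements. Consequently, in every busy slot,
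$$\sum_{i\text{ passive}}(W_i(t)-c_i(t))^+\le\sum_{i\text{ active}}\big(\min\{c_i(t),W_i(t)\}-\lambda\big).\tag{7}$$

*Proof.* We find one slot in which all members of $A$ are active.

For $i\in A$, let $t_i$ be the start of its current run. Call $t'\in[t_i,t]$ *low for $i$* if $i$ is active in $t'$ and $\mu(t')\le\nu$. We use two observations.

1. If the run is not the first, then $\mu(t_i)\le c_i(t)<\nu$, so $t_i$ is low for $i$.
2. If $W_i(t')\le\nu$ for some $t'\in[t_i,t]$, then some slot in $[t',t)$ is low for $i$. Indeed, the index must later rise above $\nu$, and within a run only an activation can raise it.

Suppose first that no member of $A$ has a low slot. Then all members are in their first runs. Let $j$ be a member with the latest start. If $t_i<t_j$, then $i$ was preferred to $j$ while both were unobserved, so $w_i\ge w_j$. Hence $W_i(t_j)>w_i\ge W_j(t_j)$. All members are therefore active in slot $t_j$.

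Otherwise, let $t'$ be the latest slot that is low for some member, and take any $i\in A$. Suppose that $t_i>t'$. Then $t_i$ is not low, so the run is the first. Channel $i$ was thus passive and unobserved in $t'$, which gives $\mu(t_i)\le w_i\le\mu(t')\le\nu$. This makes $t_i$ low, a contradiction.

Hence $t_i\le t'$. If $W_i(t')>\nu$, then $i$ is active in $t'$, because $\mu(t')\le\nu$. If $W_i(t')\le\nu$, the second observation and the choice of $t'$ show that $t'$ is low for $i$. So all members are active in $t'$, and $|A|\le K$.

To prove (7), fix $\nu>\lambda$ and suppose that $A$ has $n\ge1$ members that are passive in slot $t$. All $K$ active channels then have index above $\nu$, and at most $K-n$ of them belong to $A$. At least $n$ active channels therefore satisfy $\min\{c_i(t),W_i(t)\}\ge\nu$. Integrating over $\nu>\lambda$ gives (7). ∎

### B. The Amortized Reward of a Channel

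A *potential* $\Phi_i(t)$ is a bounded function of the history before slot $t$. Let $R_i(t)$ be the reward from channel $i$. Its *amortized reward* is
$$G_i(t)=\mathbb E[R_i(t)+\beta\Phi_i(t+1)\mid\text{history and action in slot }t]-\Phi_i(t).$$

Put $\theta=1/3$ if no channel is negatively correlated, and $\theta=1/2$ otherwise.

**Lemma 3.** There are potentials with $\Phi_i(1)=0$ such that:

- **(a)** In a quiet slot, $G_i(t)\ge h_i(\lambda)$.
- **(b)** In a busy slot, a passive channel has $G_i(t)\ge-h_i(\lambda)-(W_i(t)-c_i(t))^+$.
- **(c)** In a busy slot, an active channel has $G_i(t)\ge\min\{c_i(t),W_i(t)\}-\theta\lambda-h_i(\lambda)$.

*Proof.* See Appendices A–C. ∎

### C. The Approximation Factor

**Theorem 1.** For every $\beta\in(0,1]$, all $N$, $K$, rates and transition probabilities, and every tie-breaking rule,
$$J_w\ge\tfrac15\bar J\ge\tfrac15J.$$
If $p^{(i)}_{11}\ge p^{(i)}_{01}$ for all $i$, then $J_w\ge\frac14\bar J\ge\frac14J$.

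*Proof.* The function $H$ is continuous and nonincreasing, and $H(0)>0$. We can therefore choose $\lambda>0$ with
$$(1-\theta)K\lambda=2H(\lambda).$$
In a quiet slot, Lemma 3 gives $\sum_iG_i(t)\ge H(\lambda)$. In a busy slot, Lemma 3 and (7) give
$$\sum_iG_i(t)\ge(1-\theta)K\lambda-H(\lambda)=H(\lambda).$$
The potentials telescope, are bounded and start at zero. Hence $J_w\ge H(\lambda)$. By (3),
$$\bar J\le K\lambda+H(\lambda)=\Big(1+\frac2{1-\theta}\Big)H(\lambda).$$
The coefficient is 4 for $\theta=1/3$ and 5 for $\theta=1/2$.

It remains to allow arbitrary initial beliefs when $\beta=1$. Give each channel potential 0 until it is first observed. For an eligible channel, give the first run the label $\infty$ and use the potential $-B$ after its first slot. Once that run has ended, use the potential $\Psi$ of Appendix A.

After the first slot of such a run, the amortized reward is $B$ when the channel is active and 0 when it is passive. The latter occurs only in busy slots, so (a)–(c) hold. Lemma 2 also holds, since first runs no longer enter $A$.

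A passive channel that has never been observed satisfies (b), and it satisfies (a) if $h(\lambda)=0$. If $h(\lambda)>0$, then $w>\lambda$. Its belief tends to $\pi$, so by Lemma 1 and (F1), (F3), its index exceeds $\lambda$ after a deterministic time $t_0$. From then on it cannot be passive in a quiet slot.

Thus $\sum_iG_i(t)\ge H(\lambda)$ except in the first $t_0$ slots and in at most $N$ slots that contain a first observation. These slots do not affect the average. ∎

Two remarks indicate the limits of this result.

- The constant relative to $\bar J$ cannot exceed $1-1/e$, by the integrality gap example in [12].
- For $\beta<1$, a comparison with the Lagrangian bound needs an assumption on the initial beliefs. Take $K=1$ and $N\ge1/(1-\beta)$ unit-rate channels with initial belief 1 and $p_{01}=p_{11}\to0$. The relaxation spends its whole budget in the first slot and has value 1, whereas $J\to1-\beta$.

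## V. Whittle's Index Policy for Stochastically Identical Channels

Let $\beta=1$ and $B_i=1$, and break ties in favor of the larger belief. The index policy is then the myopic policy. The positively correlated case is settled in [7], [8]. In the negatively correlated case, [1, Corollary 2] gives the factor $\max\{1/2,K/N\}$.

**Theorem 2.** For identical channels with $\sigma=p_{01}-p_{11}>0$,
$$\frac{J_w}{J}\ge\frac{J_w}{\bar J}\ge1-2\sqrt{\frac\sigma K}\ge1-\frac2{\sqrt K}.$$

*Proof.* See Appendix D. ∎

Relative to $\bar J$, the order $1/\sqrt K$ cannot be improved. Take $N=2K$ and $p_{11}=1-p_{01}\to0$. Then $\bar J\to K$ by [1, Lemma 8]. Even a user who sees every state earns only $\mathbb E\min\{K,\mathrm{Bin}(2K,1/2)\}=K-\Theta(\sqrt K)$.

## VI. Conclusion

The closed-form index of [1] gives a constant-factor policy for non-identical channels, with either sign of correlation and under both reward criteria. For identical channels, its average-reward factor tends to one uniformly as $K$ grows. We leave open the best constants in Theorem 1, and a comparison with $J$ under discounting from arbitrary initial beliefs.

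## Appendix A: Proof of Lemma 3 for $p_{11}\ge p_{01}$

If $p_{11}=p_{01}$, the belief is always $\pi$, with $W=\pi B$ and $h(\lambda)=(\pi B-\lambda)^+$. The zero potential works.

Suppose that $p_{11}>p_{01}$ and $w\le\lambda$, so that $h(\lambda)=0$. Let $\Phi=-B$ if the last observation was good, and $\Phi=0$ otherwise. All amortized rewards are then nonnegative. In a busy slot, the channel can be active only if its last observation was good, and then $G\ge B\ge W$.

Now let the channel be eligible. Write $s,g,h$ for $s_\lambda,g(\lambda),h(\lambda)$, and put
$$d=\min\{a\ge1:W_a>\lambda\},\qquad \delta=g\beta^{1-d},\qquad C=s\pi-\lambda-g,$$
$$\Delta=\frac{(\beta p_{10}\rho w-h)^+}{1-\beta\rho}.$$
Appendix B proves the two estimates
$$\pi\Delta\le\lambda/4,\tag{8}$$
$$\Big(1-\frac{a-n}{b_n}\Big)\psi_n\le\psi_a+\frac1{12}\qquad(1\le n<a).\tag{9}$$

**The potential.** Let $\Psi=C$ before the first observation. Afterwards, for a run with label $c$, write $\bar c=c+g(c)$ and define
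$$\Psi(y_k;c)=s_cy_k-\bar c-\Delta\rho^{k-1},$$
$$\Psi(x_a)=\begin{cases}g(n_a-1),&a\le d,\\ \big(\Psi(x_d)-(a-d)\delta\big)^+,&a>d.\end{cases}$$
Set $\Phi=\Psi-C$.

Monotonicity of $m+g(m)$ gives $\max\{c,\lambda+g\}\le\bar c\le w$. By (6), $\Psi(x_d)=sx_d-\lambda-g\le C$. Together with (5), this gives
$$g\le\delta=g+(1-\beta)\Psi(x_d)\le h.\tag{10}$$

Let $\hat G$ be the amortized reward computed with $\Psi$. By (5), $G=\hat G+h-g$. It therefore suffices to prove (a)–(c) for $\hat G$, with $h$ in (a) replaced by $g$, and $-h$ in (b) and (c) replaced by $g-2h$.

By (4) and $\Psi(x_1)=0$, an activation at belief $\omega$ with label $c$ has
$$\hat G=(s_c-\beta\Delta)\omega-\Psi.$$

**Case 1: The channel has never been observed.** It can be passive only in a busy slot, and then $G=0$. If it is active, its label is $\lambda$, and (8) gives $\hat G\ge g+3\lambda/4$.

**Case 2: Passive at $x_a$.** If $a<d$, then $\hat G=g$. If $a\ge d$, the slot is busy, and (10) gives
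$$\hat G\ge-\beta\delta-(1-\beta)\Psi(x_d)\ge g-2h.$$

**Case 3: Active at $x_a$ in a quiet slot.** The label is $\lambda$. By (6) and (8), $(s-\beta\Delta)x_d\ge gn_d$. The sequence $x_a$ increases, while $x_a/n_a$ decreases. Hence
$$(s-\beta\Delta)x_a\ge g\,n_{\min\{a,d\}}\ge\Psi(x_a)+g,$$
and so $\hat G\ge g$.

**Case 4: Active at $x_a$ in a busy slot.** Here $a\ge d$ and $c=W_a>\lambda$. Lemma 1 and (8) give
$$\hat G\ge c+\lambda\psi_a-\lambda/4-\Psi(x_a).$$
This suffices if $\Psi(x_a)=0$. Otherwise $n=d-1\ge1$, and
$$\Psi(x_d)+g=\delta(1+b_n),\qquad \delta b_n=gn_n\le g(W_n)n_n\le\lambda\psi_n.$$
By (10) and (9),
$$\Psi(x_a)+g-2h\le\delta\big(b_n-(a-n)\big)\le\lambda\psi_a+\lambda/12.$$
Therefore $\hat G\ge c-\lambda/3+g-2h$.

**Case 5: Active at $y_k$.** Since $\beta y_k\le\pi+\rho^{k-1}$,
$$\hat G=\bar c-\Delta(\beta y_k-\rho^{k-1})\ge\max\{c,\lambda+g\}-\lambda/4.$$
This gives both (a) and (c).

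**Case 6: Passive at $y_k$.** The slot is busy. Put
$$\ell=y_k-\beta y_{k+1}=(1-\beta)\pi+(1-\beta\rho)(1-\pi)\rho^k.$$
Since $y_{k+1}\ge p_{11}y_k$, we have $\ell\le1-\beta p_{11}$. By (1) and (4),
$$s_c=\frac w\pi+\frac{\beta(w-\bar c)}{1-\beta p_{11}}.$$
It follows that
$$\begin{aligned}-\hat G&=s_c\ell-(1-\beta)\bar c-(1-\beta\rho)\Delta\rho^{k-1}\\ &\le w-\bar c+\frac w\pi(1-\beta\rho)(1-\pi)\rho^k-(1-\beta\rho)\Delta\rho^{k-1}.\end{aligned}$$
By (1) and $y_k\le p_{11}$,
$$W(y_k)-w\ge\frac w\pi(1-\beta p_{11})(1-\pi)\rho^k.$$
Using $p_{01}(1-\pi)=\pi p_{10}$, we obtain
$$-\hat G\le W(y_k)-\bar c+\big(\beta p_{10}\rho w-(1-\beta\rho)\Delta\big)\rho^{k-1}\le W(y_k)-c+h.$$
Since $h\le2h-g$, this proves (b). ∎

## Appendix B: Proof of the Estimates (8) and (9)

**Proof of (8).** Put
$$\tilde\rho=\beta\rho,\qquad\gamma=1-\tilde\rho,\qquad\zeta=\frac\lambda{s\pi},\qquad\eta=\frac h{s\pi\gamma}.$$
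Equations (4) and (5) give $B=s\gamma(1-\pi)+\lambda+h$. Hence, by (1),
$$\frac w{s\pi}=\frac{\gamma(1-\pi)+\pi\zeta+\pi\gamma\eta}{\gamma+\pi\tilde\rho}.$$
Since $p_{10}\le\gamma(1-\pi)$, it suffices to prove $\pi\big((1-\pi)\tilde\rho w-h/\gamma\big)\le\lambda/4$. After substitution, this reads
$$\pi\big[(1-\pi)\tilde\rho\gamma(1-\pi+\pi\eta)-\eta(\gamma+\pi\tilde\rho)\big]\le\zeta\Big[\frac{\gamma+\pi\tilde\rho}4-\pi^2(1-\pi)\tilde\rho\Big].$$
The right side is at least $\gamma\zeta/4$. The left side is at most $\gamma F(\pi)$, where $F(x)=x((1-x)^2-\eta)$. So we need $F\le\zeta/4$ on $[0,1]$. This is clear if $\eta\ge1$. Assume that $\epsilon=1-\eta>0$.

Multiply (6) by $\beta^a$ and eliminate $g$ using (5). For every $a\ge1$, this gives
$$\lambda\ge s\pi(1-\tilde\rho^a)-h\sum_{j=0}^{a-1}\beta^j\ge s\pi(1-\tilde\rho^a)-ah.$$
Maximize over $a$, and compare the resulting upper Riemann sum with its integral:
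$$\zeta\ge\sum_{j\ge0}\gamma(\tilde\rho^j-\eta)^+\ge\int_\eta^1\Big(1-\frac\eta x\Big)dx=1-\eta+\eta\ln\eta\ge\frac{\epsilon^2}2+\frac{\epsilon^3}6.$$

The derivative $F'(x)=(1-x)(1-3x)-\eta$ is nonpositive on $[1/3,1]$. Thus $F$ is largest at some $x\le1/3$ with $\epsilon=4x-3x^2\ge3x$. At that point,
$$F(x)\le\epsilon x-\Big(2-\frac\epsilon3\Big)x^2\le\frac{\epsilon^2}{8(1-\epsilon/6)}\le\frac{\epsilon^2}8\Big(1+\frac\epsilon3\Big)\le\frac\zeta4.\qquad∎$$

**Proof of (9).**

*Step 1: Reduction to continuous time.* For $x>0$ define
$$P(x)=\int_0^x\rho^{-z}dz,\qquad b(x)=\int_0^x\beta^zdz,\qquad M(x)=\frac{P(x)}{b(x)}.$$
The function $M$ is increasing and exceeds 1. Comparing the geometric sums with the integrals gives $b_n\le b(n)$. It also gives $\psi_a=\kappa/(M(a)-\kappa)$, for some $\kappa\in(0,1]$ that does not depend on $a$.

Put $t=(a-n)/b(n)$. It suffices to bound
$$(1-t)\psi_n-\psi_a=\frac\kappa{M(a)-\kappa}\Big[(1-t)\frac{M(a)-\kappa}{M(n)-\kappa}-1\Big].$$
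When this expression is positive, both factors increase with $\kappa$. We may therefore take $\kappa=1$, which replaces $\psi$ by $\chi=1/(M-1)$.

*Step 2: A differential inequality.* Put $S=-\ln(\beta\rho)$, $v=Sb(x)$ and $E(v)=e^v-1-v$. Since $dP/db=e^{Sx}\ge e^{Sb}$, we have $P\ge(e^v-1)/S$, and so $\chi\le v/E(v)$. Differentiation gives
$$-\frac{\chi'}\chi=S(1+\chi)-\frac1b\le S\,L(v),\qquad L(v)=1+\frac v{E(v)}-\frac1v.$$

We claim that $L(v)\le\max\{1,\ 1/v+4/9\}$.

- The ratio $E(v)/v^2$ is increasing. It exceeds 1 at $v=9/5$, because $e^{1.8}>6.04$. This proves the claim for $v\ge9/5$.
- For $v\le9/5$, we need $Q(v)=(2-5v/9)E(v)/v^2-1\ge0$. The power series of $Q$ starts with $v/18$, and all later coefficients are negative. So $Q(v)/v$ is decreasing, and it is positive at $9/5$.

Let $u=Sb(n)$ and $k=\max\{u,\ 1+4u/9\}>1$. For $x\ge n$, the claim gives $-\chi'/\chi\le k/b(n)$. Hence $\chi(a)\ge\chi(n)e^{-kt}$, and
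$$(1-t)\chi(n)-\chi(a)\le\frac u{E(u)}\cdot\frac{k-1-\ln k}k\le\frac u{E(u)}\cdot\frac{(k-1)^2}{k(k+1)}.$$
Here we maximized $1-t-e^{-kt}$ over $t$ and used $\ln k\ge2(k-1)/(k+1)$.

*Step 3: The last expression is at most $1/12$.* If $u=1.8+z$ with $z\ge0$, then $k=u$ and $E(u)\ge3.24+5z+3z^2$. The bound follows from
$$(u+1)E(u)-12(u-1)^2\ge1.392-1.96z+1.4z^2>0.$$

If $u\le1.8$, we need $(9+4u)(9+2u)E(u)/u^2\ge96u$. Use $E(u)/u^2\ge\frac12+\frac u6+\frac{u^2}{24}$ and $u^3\ge2u^2-u$. The difference of the two sides is then at least
$$40.5-55.5u+16u^2+3.5u^3\ge40.5-59u+23u^2>0.$$
In both cases, the final quadratic has negative discriminant. ∎

## Appendix C: Proof of Lemma 3 for $p_{11}<p_{01}$

Write $p=p_{01}$, $r=p_{11}$, $\sigma=p-r$ and $r'=\mathcal Tr=p-\sigma r$. Then $p=(1+\sigma)\pi$, and all beliefs lie in $[r,p]$. The label is always $\infty$.

Suppose first that $\lambda<w$. Define $\omega^*<\pi$ by $W(\omega^*)=\lambda$. Put $\epsilon=\pi-\omega^*$, $s=s_\lambda$ and $h=h(\lambda)$. We derive the relations below for $\beta<1$. By (F2) and (F3), $\omega^*$ converges as $\beta\uparrow1$, and by (11) so does $s$. The resulting bounds therefore hold for $\beta=1$ as well.

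**The potential.** Activation is optimal at $p$, $\pi$ and $\mathcal T\omega^*$. In particular, $(1-\beta)V_\lambda(p)=sp-\lambda$. Indifference at $\omega^*$ and evaluation at $\pi$ then give
$$\lambda=s(1+\beta\sigma)\omega^*,\qquad h=s(1+\beta\sigma)\epsilon.\tag{11}$$
Define
$$\Phi(\omega)=s\max\{-\epsilon,\ \min\{\omega-\pi,\ \sigma\epsilon\}\}.$$
Then $\Phi(\pi)=0$ and $\Phi(p)=s\sigma\epsilon$.

**Passive slots.** If $\omega\le\omega^*$, then $G=\beta s\sigma\epsilon+s\epsilon=h$. This covers quiet slots. For every $\omega$, we have $G\ge-s\epsilon(\beta+\sigma)\ge-h$, which gives (b).

**Active slots.** Here
$$G=s'\omega+\beta s\sigma\epsilon-\Phi(\omega),\qquad s'=B+\beta(\Phi(r)-\Phi(p)).$$
We claim that $s'\ge s$, that is, $V_\lambda(p)-V_\lambda(r)\ge\Phi(p)-\Phi(r)$. If $r\ge\omega^*$, the left side is $s(p-r)$, and the claim is clear. Otherwise $V_\lambda(r)=\beta V_\lambda(r')\le\beta V_\lambda(p)$. The left side is then at least
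$$(1-\beta)V_\lambda(p)=h+(1-\beta)s\sigma\pi\ge s(1+\sigma)\epsilon,$$
which proves the claim. It follows that
$$G\ge h+s\min\{\omega,\omega^*\}+s(\omega-\mathcal T\omega^*)^+.\tag{12}$$
This gives (a). For (c) we have $\omega>\omega^*$, and we distinguish two regions.

**Region 1: $\omega^*<\omega\le r'$.** First let $\omega\ge\pi$ and $m=W(\omega)$. At price $m$, resting forever is optimal, so $V_m(\omega)=0$. By (F1), it is also optimal to activate now and thereafter to rest only for one slot after each success. This policy has at least $1/(1-\beta^2)$ discounted activations. Using it at price $\lambda$ shows that
$$\begin{aligned}W(\omega)-\lambda&\le(1-\beta^2)V_\lambda(\omega)\\&=(1+\beta)h+(1-\beta^2)s(\omega-\pi)\\&\le2h+s(\omega-\mathcal T\omega^*)^+.\end{aligned}$$
The last step uses $\mathcal T\omega^*-\pi=\sigma\epsilon$ and $(1+\beta)s\sigma\epsilon\le h$. By monotonicity of $W$, the final bound also holds for $\omega<\pi$.

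By (11), $s\omega^*\ge\lambda/2$. Hence (12) gives $G\ge W(\omega)-\lambda/2-h$.

**Region 2: $r'<\omega\le p$.** Here $p-\omega\le\sigma r\le p/4\le\pi/2$. By (2) and $\pi B\le\lambda+h$,
$$W(\omega)-\omega B=\frac{\beta(1-\omega)(p-\omega)B}{1+\beta(p-\omega)}\le\beta(1-\omega)\frac{\lambda+h}2.$$
Since $-s\epsilon\le\Phi\le\Phi(p)=s\sigma\epsilon$,
$$G\ge\omega B-s\epsilon(\beta+\sigma)+\beta(1-\omega)s\epsilon(1+\sigma)\ge\omega B-h+\beta(1-\omega)h.$$
Again $G\ge W(\omega)-\lambda/2-h$.

**The case $\lambda\ge w$.** Now $h=0$, and we take $\Phi=0$. Parts (a) and (b) are immediate. For (c), the belief satisfies $\omega>\pi$. Apply the inequality just proved at prices increasing to $w$. The corresponding potentials satisfy $|\Phi|\le h\to0$, so
$$\omega B\ge W(\omega)-w/2\ge W(\omega)-\lambda/2.\qquad∎$$

## Appendix D: Proof of Theorem 2

We keep the notation $p,r,r',\sigma$ of Appendix C, and put $M=N-K$.

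**The upper bound.** Taking $m=w=p/(1+\sigma r)$ and $m=r$ in (3) gives
$$\bar J\le j:=\min\Big\{\frac{Kp}{1+\sigma r},\ N\pi-Mr\Big\}.$$
Note that $j\ge K\pi$. Define
$$f(x,y)=pK-\sigma x+\sigma(1-r)\min\{x,y,M\}.$$
This function is decreasing in $x$, with slopes $-\sigma r$ and $-\sigma$. Direct substitution gives $f(j,M)=j$.

**The number of successes.** Let $X_t$ be the number of sensed channels that are good in slot $t$, and let $t\ge3$. In slot $t$, there are $K-X_{t-1}$ channels at belief $p$ and $X_{t-1}$ channels at belief $r$. The other $M$ beliefs lie in $(r,r']$. The policy therefore rests $\min\{X_{t-1},M\}$ of the channels at $r$, and these have belief $r'$ in slot $t+1$.

Generate each observation by comparing the belief with a fresh uniform random variable. Round the sensed beliefs that lie strictly between $r$ and $r'$ up to $r'$ for an upper bound, and down to $r$ for a lower bound. This gives
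$$X_t\le f(X_{t-1},M)+\xi_t,\qquad X_{t+1}\ge f(X_t,X_{t-1})+\xi'_{t+1}.$$
Given the past, each noise term is a centered sum of $K$ independent Bernoulli variables with parameters in $\{p,r',r\}$. Each of these variables has variance at most $p(1-\sigma)$. So each noise term has conditional variance at most $v=Kp(1-\sigma)$.

**A two-step contraction.** For $x=f(y,M)+\xi$, we claim that
$$j-f(x,y)\le\sigma\big((j-y)^++\xi\big)^+.\tag{13}$$
The left side is the maximum of two terms. The first is
$$j-pK+\sigma rx\le\sigma r(x-j)\le\sigma r\big((j-y)^++\xi\big).$$
The second is $\sigma\xi+A(y)$, where
$$A(y)=j-pK+\sigma f(y,M)-\sigma(1-r)\min\{y,M\}.$$
We have $A(j)=0$. The slopes of $A$ are $-\sigma(1-r+\sigma r)$ and $-\sigma^2$, both in $[-\sigma,0]$. Thus $A(y)\le\sigma(j-y)^+$, which proves (13).

Put $D_t=(j-X_t)^+$. By (13),
$$j-X_{t+1}\le\sigma(D_{t-1}+\xi_t)^+-\xi'_{t+1}.\tag{14}$$
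The noise terms are conditionally centered, so
$$\mathbb ED_{t+1}^2\le\sigma^2(\mathbb ED_{t-1}^2+v)+v.$$
Hence
$$\limsup_t\,(\mathbb ED_t^2+v)\le\frac{2v}{1-\sigma^2}=2K\pi.$$
Take expectations in (14) and apply the Cauchy–Schwarz inequality. This gives $J_w\ge j-\sigma\sqrt{2K\pi}$.

Finally, $\sigma^2/\pi=\sigma^2(1+\sigma)/p\le2\sigma$. Therefore
$$\frac{J_w}{\bar J}\ge\frac{J_w}j\ge1-\sigma\sqrt{\frac2{K\pi}}\ge1-2\sqrt{\frac\sigma K}.\qquad∎$$
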